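# Sharp Thresholds and Rates for Monoculture in LLM Leaderboards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Developers who compete on a shared leaderboard may end up building nearly the same model. Raman, Fang and Chen proved that two developers with similar production functions have similar capabilities at equilibrium, provided every developer has strong diminishing returns and the game is strongly monotone. We remove the monotonicity assumption and find the exact threshold of diminishing returns that is needed. Under Bradley–Terry evaluation, a group of $m$ similar developers among $N$ is guaranteed to form a monoculture if and only if its curvature is at least $1/\big(1+\sqrt{(m-1)/(N-1)}\big)$. The guarantee holds against arbitrary rivals and in every pure, mixed or coarse correlated equilibrium. Production functions that differ by $\epsilon$ give capabilities that differ by $O(\sqrt\epsilon)$. Under the original hypotheses, with monotonicity modulus $\mu$, we improve the bound $O(\epsilon/\mu)$ to $O(\epsilon/\sqrt{\mu+\epsilon})$. Both rates are optimal.

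## 1 Introduction

A head-to-head leaderboard scores a model by how often it beats its competitors, so the return on one developer's investment depends on what the others build. Raman, Fang and Chen (2026), hereafter RFC, model this as a game in which production functions turn costly investment into capabilities. Their central monoculture result, RFC's Theorem 2, says that two developers with $\epsilon$-close production functions have capabilities within $O(\epsilon(1+L/\mu))$ at some pure equilibrium.

That result has four hypotheses. Every developer must have enough curvature to make its payoff concave. Production must be $L$-Lipschitz. The two production functions must be close in gradient as well as in value. Finally, the pseudogradient of the game must be $\mu$-strongly monotone. The bound becomes vacuous as $\mu\to0$, which can happen when two inputs are nearly interchangeable. This leaves open whether monoculture comes from competition itself or from the assumed stability.

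We show that it comes from competition. The marginal value of a capability is high against an evenly matched opponent, and similar developers serve as such opponents for each other. This effect holds a group together even when payoffs are not concave, up to a threshold that depends on the group's share of the field.

Our contributions are as follows.

1. **An exact threshold.** For each evaluation function and group size, we identify a curvature threshold $\rho^*$. Above it, similar developers have similar capabilities in every equilibrium. Below it, even identical developers can diverge. The threshold is strictly smaller than the curvature RFC require, and we compute it for Bradley–Terry evaluation (Theorems 1–3).
2. **Optimal rates.** Closeness in value alone gives a capability gap of $O(\sqrt\epsilon)$, with no assumption on rivals beyond continuity. Under RFC's hypotheses we recover their theorem and sharpen the gap to $O(\epsilon/\sqrt{\mu+\epsilon})$. A family of examples matches both bounds (Corollary 1 and Theorem 4).
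3. **Pure equilibria without concavity.** Under Bradley–Terry evaluation, the same threshold governs whether a sufficiently similar group is guaranteed a pure equilibrium (Theorems 3 and 5).

## 2 Model and Preliminaries

We use RFC's model. There are $N$ developers and $K$ categories, with weights $w_k\ge0$ summing to one. Developer $i$ invests $x_i\in\mathbb R_+^K$ and obtains capabilities $\theta_i=F_i(x_i)\in\mathbb R_+^K$, where $F_i=(g_{i,1},\dots,g_{i,K})$ is continuous. Its utility is

$$u_i(\mathbf x)=\frac1{N-1}\sum_{j\ne i}\sum_k w_k\,\sigma(\theta_{i,k}-\theta_{j,k})-C(x_i),\qquad C(x)=c(\|x\|_1).\tag{1}$$

The cost $c$ is continuous, convex and strictly increasing, with $c(0)=0$. An investment costing at least $1$ is strictly worse than investing nothing. As in RFC, we therefore restrict actions to the compact convex set $\mathcal X=\{x:C(x)\le1\}$, and all assumptions are imposed on $\mathcal X$.

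The evaluation function $\sigma:\mathbb R\to[0,1]$ is twice differentiable, with $\sigma'>0$ and $\sigma(z)+\sigma(-z)=1$. We assume that $s_1=\sup\sigma'$ and $s_2=\sup|\sigma''|$ are finite. *Bradley–Terry* evaluation is the case $\sigma(z)=1/(1+e^{-z})$. Pairwise monoculture is $H_{i,j}=\cos(\theta_i,\theta_j)$. We write $\|v\|_w^2=\sum_kw_kv_k^2$.

**Curvature.** For $\rho>0$, call $F=(g_1,\dots,g_K)$ *$\rho$-curved* if every $e^{\rho g_k}$ is concave. This implies that each $g_k$ is concave and that $F$ is $\rho'$-curved for $0<\rho'<\rho$. For smooth $F$, the condition reads $-\nabla^2g_k\succeq\rho\nabla g_k\nabla g_k^\top$.

RFC assume that all developers are $\rho_\sigma$-curved, where $\rho_\sigma=\sup\sigma''/\sigma'$. For Bradley–Terry evaluation, $\rho_\sigma=1$. If $\rho_\sigma<\infty$, then $|\sigma''|\le\rho_\sigma\sigma'$ and $\sigma'\le\rho_\sigma/2$, so our assumption on $s_1,s_2$ holds automatically.

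**Similarity.** Fix a group $S$ of $m\ge2$ *members*, and call the other developers *outsiders*. The fraction of a member's opponents who belong to the group is

$$\alpha=\frac{m-1}{N-1}.$$

Fix also a continuous reference production function $F=(g_1,\dots,g_K)$, which may be that of any member.

- The group is *$\epsilon$-close* to $F$ if $\|F_i(x)-F(x)\|_w\le\epsilon$ for all $i\in S$ and $x\in\mathcal X$.
- It is *$\epsilon$-close to first order* if, in addition, each $F_i-F$ is $\epsilon$-Lipschitz from $\|\cdot\|_2$ to $\|\cdot\|_w$.
- $F$ is *$\nu$-regular* if $\sum_kw_kg_k-C$ is $\nu$-strongly concave.

**Equilibrium.** A distribution $\pi$ on $\mathcal X^N$ is an *$\eta$-equilibrium* if

$$\sum_{i=1}^N\Big[\max_{y\in\mathcal X}\mathbb E_\pi u_i(y,\mathbf x_{-i})-\mathbb E_\pi u_i(\mathbf x)\Big]\le\eta .$$

Pure Nash, mixed Nash and coarse correlated equilibria are all $0$-equilibria. The empirical distribution of repeated play is an $\eta$-equilibrium when the developers' average regrets sum to at most $\eta$. We use the theorem of Glicksberg (1952) that every game with compact metric action sets and continuous payoffs has a mixed Nash equilibrium.

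## 3 How Much Curvature Is Needed?

Consider a developer at a first-order optimum who shifts one capability by $t$. With $\rho$-curved production, the change in cost is at least the marginal reward times $h_\rho(t)=(e^{\rho t}-1)/\rho$. Against an opponent whom the developer leads by $z$, the net loss is therefore at least

$$D_z(t)=\sigma'(z)h_\rho(t)-\sigma(z+t)+\sigma(z).$$

RFC's condition makes this nonnegative for every $z$. A member of a tight group, however, meets a fraction $\alpha$ of its opponents at $z=0$. This suggests the definitions

$$\Psi_\rho(t)=\alpha D_0(t)+(1-\alpha)\inf_zD_z(t),\qquad \rho^*=\inf\{\rho>0:\Psi_\rho\ge0\text{ on }\mathbb R\}.\tag{2}$$

**Theorem 1 (Value of the Threshold).** *For every $\sigma$ and $\alpha\in(0,1]$, the threshold $\rho^*$ is finite and strictly less than $\rho_\sigma$. For Bradley–Terry evaluation,*

$$\rho^*=\frac1{1+\sqrt\alpha}=\frac{\sqrt{N-1}}{\sqrt{N-1}+\sqrt{m-1}}.$$

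The Bradley–Terry threshold is $1/2$ when all developers are similar, and $2/3$ for a pair among five. Finiteness matters for Thurstone evaluation, where $\sigma$ is the normal distribution function. There $\rho_\sigma=\infty$, so no nonconstant production function meets RFC's condition.

The closed form comes from showing that the most tempting deviation abandons a category altogether, against outsiders whom the group beats with probability $(1-\rho)/2$ (Appendix A.2). For Bradley–Terry evaluation and $\rho\le1$, we measure the margin above the threshold by

$$\gamma=\alpha\rho^2-(1-\rho)^2=\alpha(2\rho-1)-(1-\alpha)(1-\rho)^2,$$

which is positive exactly when $\rho>\rho^*$.

## 4 When Is Monoculture Guaranteed?

We first prove monoculture above the threshold. We then show that neither the threshold nor the rate can be improved.

### 4.1 Similarity Alone Forces Monoculture above the Threshold

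Let $R=\max_k(\max_{\mathcal X}g_k-\min_{\mathcal X}g_k)$ be the range of the reference production function.

**Theorem 2 (Monoculture in Every Equilibrium).** *Suppose $F$ is $\rho$-curved with $\rho>\rho^*$; for Bradley–Terry evaluation, $\rho\ge\rho^*$ suffices. Suppose the group is $\epsilon$-close to $F$, with $0\le\epsilon\le1$. There is a constant $B$, depending only on $\sigma,\alpha,\rho,R$, such that every $\eta$-equilibrium admits a point $x^*\in\mathcal X$ with the following properties.*

*(a) Capabilities concentrate around $F(x^*)$:*

$$\frac1m\sum_{i\in S}\mathbb E\|\theta_i-F(x^*)\|_w^2\le B\Big(\epsilon+\frac\eta m\Big).$$

*(b) If the group is $\epsilon$-close to first order and $F$ is $\nu$-regular with $0<\nu\le1$, then*

$$\frac1m\sum_{i\in S}\mathbb E\Big[\|\theta_i-F(x^*)\|_w^2+\nu\|x_i-x^*\|_2^2\Big]\le B\Big(\frac{\epsilon^2}{\nu+\epsilon}+\frac\eta m\Big).$$

*(c) For Bradley–Terry evaluation and $\rho^*<\rho\le1$,*

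$$\frac1{m(m-1)}\sum_{\substack{i,j\in S\\i\ne j}}\sum_kw_k\,\mathbb E\Big(\sigma(\theta_{i,k}-\theta_{j,k})-\frac12\Big)^2\le\frac5\gamma\Big(\epsilon+\frac\eta m\Big).$$

Only the reference function has to be curved. The developers' own production functions need only be continuous, and those of outsiders are otherwise arbitrary. When $\epsilon=\eta=0$, all members have the same deterministic capability in every category of positive weight. Part (c) bounds how far the category-level contests within the group are from coin flips, with no dependence on $K$, the weights, the cost or the range.

The proof builds a benchmark investment $x^*$ from the outsiders' play and adds up the members' gains from switching to it. Contests inside the group cancel, and what remains is bounded below by $\Psi_\rho$ (Appendix A.3).

Strong monotonicity implies regularity, so Theorem 2 contains and sharpens the earlier result (Appendix A.4).

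**Corollary 1 (Comparison with RFC).** *Suppose developers $i,j$ satisfy the hypotheses of RFC's Theorem 2 with $\epsilon\le1$. Every pure equilibrium satisfies $\|x_i-x_j\|_2=O(\epsilon/\mu)$, and hence all the bounds of that theorem. If $\mu\le1$ and all weights are positive, then also*

$$\|\theta_i-\theta_j\|_2=O\Big(\frac\epsilon{\sqrt{\mu+\epsilon}}\Big),\qquad 1-H_{i,j}=O\Big(\frac{\epsilon^2}{r^2(\mu+\epsilon)}\Big),$$

*the latter whenever $\|\theta_i\|_2,\|\theta_j\|_2\ge r>0$. If strong monotonicity, gradient closeness and the Lipschitz assumption are all dropped, these two bounds hold with right-hand sides $O(\sqrt\epsilon)$ and $O(\epsilon/r^2)$.*

The constants depend only on $\sigma,N,R$, together with $L$ in the first bound and $\min_kw_k$ in the others.

### 4.2 Identical Developers Can Diverge below the Threshold

Below $\rho^*$, the conclusion of Theorem 2 fails already at $\epsilon=\eta=0$.

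**Theorem 3 (Sharpness of the Threshold).** *Fix $\sigma$, $2\le m\le N$ and $0<\rho<\rho^*$. There is a game with $K=2$, linear cost and smooth $\rho$-curved production functions, identical across $S$, that has a Nash equilibrium with $\Pr[H_{i,j}<1]>0$ for all distinct $i,j\in S$.*

*For Bradley–Terry evaluation, there is also a game of this kind with no pure equilibrium, in which every Nash equilibrium has $\Pr[H_{i,j}<1]>0$ for some $i,j\in S$.*

The construction places the outsiders where they give the group the strongest incentive to gamble. A common pure strategy then admits a profitable deviation (Appendix A.5).

### 4.3 The Rates Cannot Be Improved

**Theorem 4 (Sharpness of the Rate).** *There is an absolute constant $a>0$ with the following property. For all $\epsilon,\mu\in(0,a]$, some Bradley–Terry game with $N=K=2$ and equal weights satisfies the hypotheses of RFC's Theorem 2, has $L$ and $R$ bounded by absolute constants, and has a unique Nash equilibrium. At this equilibrium $\|\theta_1\|_2=\|\theta_2\|_2\ge a$, and*

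$$\|\theta_1-\theta_2\|_2\ge\frac{a\epsilon}{\sqrt{\mu+\epsilon}},\qquad 1-H_{1,2}\ge\frac{a\epsilon^2}{\mu+\epsilon},\qquad\|x_1-x_2\|_2\ge\frac{a\epsilon}{\mu+\epsilon}.$$

Taking $\mu\le\epsilon$ shows that the square root is unavoidable without regularity. It also shows that investments can stay a constant distance apart while capabilities converge. The example uses two nearly interchangeable inputs (Appendix A.6).

## 5 Pure Equilibria without Concave Payoffs

For Bradley–Terry evaluation, RFC obtain a pure equilibrium when all developers are $1$-curved. Similar developers need less.

**Theorem 5 (Existence of Pure Equilibrium).** *Consider Bradley–Terry evaluation with $w_{\min}=\min_kw_k>0$ and $\rho^*<\rho\le1$. Suppose $F$ and all members' production functions are $\rho$-curved, and all outsiders' production functions are $1$-curved. Suppose the group is $\epsilon$-close to $F$ with*

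$$\epsilon<\frac{\gamma^3w_{\min}}{180\,m}.$$

*Then all capabilities are deterministic in every Nash equilibrium, and a pure Nash equilibrium exists.*

By Theorem 3, the constant $\rho^*$ cannot be lowered, since the outsiders in that construction have constant production. The proof uses Theorem 2(c) to show that each member faces enough evenly matched opponents to have a unique optimal capability vector (Appendix A.7).

## 6 Discussion

**What does strong monotonicity buy?** It controls investments and speeds up the convergence of capabilities. Monoculture itself does not depend on it. Two developers may follow very different recipes and still produce nearly the same model.

**What does group size buy?** Each additional similar developer lowers the Bradley–Terry threshold. For production $r\log(1+x)$, the guarantee applies exactly when $r\le1+\sqrt\alpha$. A pair in a large field thus needs almost all the curvature RFC assume, while a homogeneous field needs half of it.

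**Limitations.** The threshold concerns the worst case over games, and a particular game below it may still exhibit monoculture. For general $\sigma$ we do not settle the endpoint $\rho=\rho^*$. The constant $B$ depends on the range $R$, although the bound in Theorem 2(c) does not.

## 7 Related Work

**Leaderboards and monoculture.** The model, the curvature condition and the question we study are due to RFC, whose Theorem 2 is the closest prior result. Kleinberg and Raghavan (2021) study the welfare effects of monoculture among decision makers who share an algorithm. Haupt et al. (2026) consider two symmetric labs racing on a benchmark, and show that pure equilibria are symmetric because the noise density is even. This argument, familiar from Lazear and Rosen (1981), also appears at the end of our Appendix A.5.

**Contest theory.** With $N=m=2$ and one category, our threshold corresponds to the classical bound $r\le2$ on the Tullock exponent (Baye et al., 1994; Nti, 1999). Ewerhart (2017) proves uniqueness among mixed strategies in that range. Xu et al. (2022) analyze concave conflict networks through variational inequalities. Dziubiński et al. (2025) prove uniqueness of winning probabilities in two-player contests with spillovers and exponent at most one. We are not aware of an earlier threshold for a subgroup facing arbitrary rivals, or of the rate in Theorem 2(b).

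**Zero-sum structure.** Pairwise constant-sum contests with separable costs are strategically zero-sum network games (see Ewerhart and Valkanova, 2020). Step 1 of our main proof is the marginalization argument of Cai et al. (2016). Summing deviation gains toward one profile is also an established technique. It underlies the convergence results of Even-Dar et al. (2009) for socially concave games. Sandomirskiy and Wincelberg (2026) use it to show that a strict equilibrium of a two-player contest is its unique coarse correlated equilibrium. We apply it to a subgroup, with a benchmark that need not be part of any equilibrium, and make it quantitative.

## 8 Conclusion

Above an explicit curvature threshold, leaderboard competition drives similar developers to similar capabilities in every equilibrium, whatever their rivals' technologies. Below the threshold, even identical developers can separate. Strong monotonicity affects only the rate, and the optimal capability gap is of order $\epsilon/\sqrt{\mu+\epsilon}$.

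## A Proofs of the Threshold and Monoculture Results

Throughout, $\delta(t)=\sigma(t)-\frac12$. We use repeatedly that $h_\rho(t)\ge t$, that $h_\rho(t)\ge-1/\rho$, and that

$$\partial_\rho h_\rho(t)=\int_0^tve^{\rho v}\,dv\ge0.\tag{3}$$

### A.1 Two Inequalities

**Lemma 1 (Tangent Inequality).** *Let $F$ be $\rho$-curved, and let $P_1,\dots,P_K$ be nondecreasing and differentiable. Suppose $x^*$ maximizes $\sum_kw_kP_k(g_k(x))-C(x)$ on $\mathcal X$. Put $p_k=P_k'(g_k(x^*))$. For every $x\in\mathcal X$, with $t_k=g_k(x)-g_k(x^*)$,*

$$C(x)-C(x^*)\ge\sum_kw_kp_kh_\rho(t_k).$$

*Proof.* Let $x_\tau=x^*+\tau(x-x^*)$ for $0<\tau\le1$. Concavity of $e^{\rho g_k}$ gives

$$g_k(x_\tau)\ge g_k(x^*)+\rho^{-1}\log\big(1+\tau\rho h_\rho(t_k)\big).$$

By monotonicity of $P_k$, optimality of $x^*$ and convexity of $C$,

$$\sum_kw_k\Big[P_k\Big(g_k(x^*)+\rho^{-1}\log\big(1+\tau\rho h_\rho(t_k)\big)\Big)-P_k(g_k(x^*))\Big]\le C(x_\tau)-C(x^*)\le\tau\big(C(x)-C(x^*)\big).$$

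Divide by $\tau$ and let $\tau\to0$. ∎

**Lemma 2 (Logistic Bounds).** *Let $\sigma$ be logistic, $\frac12\le\rho\le1$ and $t\ne0$. Put*

$$y=e^t,\qquad q=\sigma(z),\qquad\lambda=\frac1{h_\rho(t)}-\frac1{y-1},\qquad Q(t)=\frac14h_\rho(t)\tanh\frac t2.$$

*Then $Q(t)\ge\delta(t)^2$, $\;0\le\lambda\le(1-\rho)/\sqrt{1+y}$, and*

$$D_z(t)=Q(t)\,\omega\,(q-\lambda),\qquad\text{where }\ \omega=\frac{4q(1-q)(1+y)}{1-q+qy}.\tag{4}$$

*Consequently,*

$$D_0(t)=Q(t)(1-2\lambda),\qquad D_z(t)\ge-(1-\rho)^2Q(t),\qquad D_z(t)\ge\big(2\rho-1-6|\delta(z)|\big)Q(t).\tag{5}$$

*Proof.* We have $|h_\rho(t)|\ge1-e^{-|t|}\ge|\tanh(t/2)|$ and $\delta(t)=\frac12\tanh(t/2)$. Since $h_\rho(t)$ has the sign of $t$, this gives $Q\ge\delta^2$.

Next, $\sigma'(z)=q(1-q)$ and $\sigma(z+t)-\sigma(z)=q(1-q)(y-1)/(1-q+qy)$. Therefore

$$D_z(t)=\frac{q(1-q)\,h_\rho(t)(y-1)\,(q-\lambda)}{1-q+qy}.$$

This is (4), because $h_\rho(t)(y-1)=4Q(t)(1+y)$.

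To bound $\lambda$, let $\beta(v)=v/(e^v-1)=\frac v2\coth\frac v2-\frac v2$. This function is decreasing. It is convex because $(v\coth v)''=2(v\coth v-1)/\sinh^2v\ge0$. Moreover,

$$\lambda=\frac{\beta(\rho t)-\beta(t)}t=\int_\rho^1-\beta'(at)\,da\ge0.$$

If $t>0$, the integrand is nonincreasing in $a$. Its mean over $[\rho,1]$ is then at most its mean over $[\frac12,1]$, which equals $1/(1+\sqrt y)$.

If $t<0$, the integrand is at most

$$-\beta'(t)=\frac{ty+1-y}{(1-y)^2}\le\frac1{1+y},$$

where we used $t\le2\tanh(t/2)=2(y-1)/(y+1)$. In both cases $\lambda\le(1-\rho)/\sqrt{1+y}$.

For (5), note first that $q=\frac12$ gives $\omega=2$. The second claim is immediate if $q\ge\lambda$. If $q<\lambda$, then $\omega\le4q(1+y)$, so

$$\omega(\lambda-q)\le4q(\lambda-q)(1+y)\le\lambda^2(1+y)\le(1-\rho)^2.$$

Finally, $(1-q+qy)/(1+y)$ lies between $q$ and $1-q$, so $|\omega-2|\le4|\delta(z)|$. Since $|q-\lambda|\le1$,

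$$\omega(q-\lambda)\ge2(q-\lambda)-4|\delta(z)|\ge1-2\lambda-6|\delta(z)|\ge2\rho-1-6|\delta(z)|.\qquad∎$$

### A.2 Proof of Theorem 1

**Finiteness.** Taylor's theorem gives $D_z(t)\ge\sigma'(z)(h_\rho(t)-t)-s_2t^2/2$. Hence

$$\Psi_\rho(t)\ge\alpha\sigma'(0)\big(h_\rho(t)-t\big)-s_2t^2/2.$$

Put $\tau=\alpha\sigma'(0)/s_2$ and take $\rho\ge2/\tau$. The ratio $(h_\rho(t)-t)/t^2=\rho\int_0^1(1-a)e^{\rho ta}\,da$ increases in $t$. At $t=-\tau$ it is at least $(\tau-1/\rho)/\tau^2\ge1/(2\tau)$. Thus $\Psi_\rho\ge0$ on $[-\tau,\infty)$.

For $t<-\tau$, we have $\Psi_\rho(t)\ge\alpha\,\delta(\tau)-s_1/\rho$, which is nonnegative for large $\rho$.

**Comparison with $\rho_\sigma$.** We may assume $\rho_\sigma<\infty$. It is positive because $\sigma''$ is odd and not identically zero. At $\rho=\rho_\sigma$, write

$$D_z(t)=\int_0^t\big[\sigma'(z)e^{\rho v}-\sigma'(z+v)\big]\,dv.$$

Since $(\log\sigma')'\le\rho_\sigma$, the integrand is nonnegative for $v>0$ and nonpositive for $v<0$. So $D_z\ge0$, and $D_0(t)$ is nondecreasing as $t$ moves away from zero. Since $\sigma''(0)=0$, we have $D_0(t)\sim\rho_\sigma\sigma'(0)t^2/2$ as $t\to0$. Therefore $\Psi_{\rho_\sigma}(t)\ge a_0\min(t^2,1)$ for some $a_0>0$.

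Now let $\rho\in[\rho_\sigma/2,\rho_\sigma)$ and $t_1=1/(\alpha\sigma'(0))$. For $t\ge t_1$, we have $\Psi_\rho(t)\ge\alpha\sigma'(0)t-1\ge0$. For $t\le t_1$, the integral in (3) is at most $a_1\min(t^2,1)$, uniformly over this range of $\rho$. Thus

$$\Psi_\rho(t)\ge\big(a_0-s_1a_1(\rho_\sigma-\rho)\big)\min(t^2,1),$$

which is nonnegative when $\rho$ is close to $\rho_\sigma$.

**Bradley–Terry evaluation.** For $\frac12\le\rho\le1$, the first two statements in (5) give

$$\Psi_\rho(t)\ge Q(t)\big[\gamma+2\alpha(1-\rho-\lambda)\big].\tag{6}$$

Since $\lambda\le1-\rho$, this is nonnegative when $\gamma\ge0$. Conversely, for any $\rho\in(0,1)$, choose $z$ with $\sigma(z)=(1-\rho)/2$. Then

$$\lim_{t\to-\infty}\big[\alpha D_0(t)+(1-\alpha)D_z(t)\big]=\alpha\Big(\frac12-\frac1{4\rho}\Big)-(1-\alpha)\frac{(1-\rho)^2}{4\rho}=\frac\gamma{4\rho}.\tag{7}$$

So $\Psi_\rho$ takes negative values when $\gamma<0$. The threshold is therefore the root $1/(1+\sqrt\alpha)$ of $\gamma=0$. ∎

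### A.3 Proof of Theorem 2

We first show that some $\kappa>0$, depending only on $\sigma,\alpha,\rho,R$, satisfies

$$\Psi_\rho(t)\ge\kappa t^2\qquad\text{for }|t|\le R.\tag{8}$$

If $\rho>\rho^*$, choose $\rho'<\rho$ with $\Psi_{\rho'}\ge0$. By (3), for $|t|\le R$,

$$\Psi_\rho(t)\ge\alpha\sigma'(0)\big(h_\rho(t)-h_{\rho'}(t)\big)\ge\alpha\sigma'(0)(\rho-\rho')e^{-\rho R}\,t^2/2.$$

For Bradley–Terry evaluation with $\rho=\rho^*<1$, inequality (6) and Lemma 2 give

$$\Psi_\rho(t)\ge2\alpha(1-\rho)\big(1-(1+e^{-R})^{-1/2}\big)\delta(t)^2,$$

and $|\delta(t)|\ge\sigma'(R)|t|$. This proves (8).

**Step 1: Passing to independent play.** The quantity $\mathbb E_\pi u_i(y,\mathbf x_{-i})$ depends only on the marginals of $\pi$. So does $\sum_i\mathbb E_\pi u_i(\mathbf x)=N/2-\sum_i\mathbb E_\pi C(x_i)$. Hence the product of the marginals is also an $\eta$-equilibrium. Under a product distribution each developer's regret is nonnegative, so the members' regrets sum to at most $\eta$. In Steps 2 and 3, expectations refer to this product distribution.

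**Step 2: The benchmark.** Define

$$W_k(v)=\frac1{N-1}\sum_{l\notin S}\mathbb E\,\sigma(v-\theta_{l,k}),\qquad P_k(v)=\alpha\sigma'(0)v+W_k(v).$$

Let $x^*$ maximize $\sum_kw_kP_k(g_k(x))-C(x)$ on $\mathcal X$. Write $\theta^*=F(x^*)$, $p_k=P_k'(\theta_k^*)$ and $t=t(x)=F(x)-\theta^*$. Set

$$\Lambda(x)=C(x)-C(x^*)-\sum_kw_k\big[\alpha\,\delta(t_k)+W_k(\theta_k^*+t_k)-W_k(\theta_k^*)\big].$$

Lemma 1 and the identity $(N-m)/(N-1)=1-\alpha$ yield

$$\Lambda(x)\ge\sum_kw_k\Big[\alpha D_0(t_k)+\frac1{N-1}\sum_{l\notin S}\mathbb E\,D_{\theta_k^*-\theta_{l,k}}(t_k)\Big]\ge\sum_kw_k\Psi_\rho(t_k)\ge\kappa\|t\|_w^2.\tag{9}$$

**Step 3: Summing deviations.** Add the members' gains from deviating to $x^*$. Over ordered pairs of distinct members,

$$\sum_{i\ne j}\sigma(\theta_{i,k}-\theta_{j,k})=\frac{m(m-1)}2=\sum_{i\ne j}\sigma\big(g_{i,k}(x^*)-g_{j,k}(x^*)\big).$$

Using this identity and $\sigma(-z)=1-\sigma(z)$, the total gain equals $\sum_{j\in S}\mathbb E\Lambda_j(x_j)$, where

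$$\begin{aligned}\Lambda_j(x)=C(x)-C(x^*)-\sum_kw_k\Big[&\frac1{N-1}\sum_{i\in S\setminus\{j\}}\Big(\sigma\big(g_{j,k}(x)-g_{i,k}(x^*)\big)-\sigma\big(g_{j,k}(x^*)-g_{i,k}(x^*)\big)\Big)\\&+W_k(g_{j,k}(x))-W_k(g_{j,k}(x^*))\Big].\end{aligned}$$

By Step 1, $\sum_{j\in S}\mathbb E\Lambda_j(x_j)\le\eta$.

We now compare $\Lambda_j$ with $\Lambda$. Let $e_j=F_j-F$ and $b=e_j(x)-e_j(x^*)$. Both expressions average increments of $\sigma$ over $N-1$ opponents. An increment $\sigma(z+t_k)-\sigma(z)$ in $\Lambda$ corresponds to $\sigma(z+a_k+t_k+b_k)-\sigma(z+a_k)$ in $\Lambda_j$, where:

- against a member $i$, we have $z=0$ and $a=e_j(x^*)-e_i(x^*)$;
- against an outsider $l$, we have $z=\theta_k^*-\theta_{l,k}$ and $a=e_j(x^*)$.

The two increments differ by at most $s_1|b_k|+|a_k|\min(s_1,s_2|t_k|)$. Also $\|a\|_w,\|b\|_w\le2\epsilon$. Define

$$\bar\Lambda=\frac1m\sum_{j\in S}\mathbb E\Lambda(x_j),\qquad T^2=\frac1m\sum_{j\in S}\mathbb E\|t(x_j)\|_w^2,\qquad Y^2=\frac1m\sum_{j\in S}\mathbb E\|x_j-x^*\|_2^2.$$

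Then (9) and Cauchy–Schwarz give

$$\kappa T^2\le\bar\Lambda\le\eta/m+4s_1\epsilon.\tag{10}$$

Under first-order closeness, $\|b\|_w\le\epsilon\|x-x^*\|_2$, and we also obtain

$$\bar\Lambda\le\eta/m+\epsilon(s_1Y+2s_2T).\tag{11}$$

These quantities depend only on marginals, so the bounds hold under $\pi$ as well.

**Step 4: Parts (a) and (c).** Since $\theta_j-\theta^*=t(x_j)+e_j(x_j)$, the left side of (a) is at most $2T^2+2\epsilon^2$. Part (a) follows from (10).

For (c), we have $s_1=\frac14$, and $\Psi_\rho\ge\gamma\delta^2$ by (6). The function $\delta^2$ is $\frac14$-Lipschitz, and $\gamma\le1$. Thus (9) and (10) give

$$\frac1m\sum_{j\in S}\sum_kw_k\,\mathbb E\,\delta(\theta_{j,k}-\theta_k^*)^2\le\frac{\epsilon+\eta/m}\gamma+\frac\epsilon4\le\frac{5(\epsilon+\eta/m)}{4\gamma}.$$

The function $\delta$ is odd and increasing, and it is concave on $\mathbb R_+$. Hence $|\delta(v-v')|\le|\delta(v)|+|\delta(v')|$, and so $\delta(v-v')^2\le2\delta(v)^2+2\delta(v')^2$. Averaging over pairs of members proves (c).

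**Step 5: Part (b).** Let $\Gamma=\sum_kw_kp_kg_k-C$ and $\beta_0=\min(1,\alpha\sigma'(0))$. Since $p_k\ge\beta_0$, the function $\Gamma-\beta_0(\sum_kw_kg_k-C)$ is concave. So $\Gamma$ is $\beta_0\nu$-strongly concave.

By Lemma 1 and $h_\rho(t)\ge t$, the point $x^*$ maximizes $\Gamma$ on $\mathcal X$. Taylor's theorem now gives

$$\Lambda(x)\ge\Gamma(x^*)-\Gamma(x)-\frac{s_2}2\|t\|_w^2\ge\frac{\beta_0\nu}2\|x-x^*\|_2^2-\frac{s_2}2\|t\|_w^2.$$

Combining this with (9),

$$\nu Y^2\le M\bar\Lambda,\qquad M=(2+s_2/\kappa)/\beta_0.\tag{12}$$

Put $B_1=s_1\sqrt M+2s_2/\sqrt\kappa$. Since $\nu\le1$, inequalities (10)–(12) imply $\bar\Lambda\le\eta/m+B_1\epsilon\sqrt{\bar\Lambda/\nu}$. Hence

$$\bar\Lambda\le2\eta/m+B_1^2\epsilon^2/\nu.$$

Take the better of this bound and (10), using $\min(\epsilon,\epsilon^2/\nu)\le2\epsilon^2/(\nu+\epsilon)$. The left side of (b) is at most $(2/\kappa+M)\bar\Lambda+2\epsilon^2$, and $\epsilon^2\le2\epsilon^2/(\nu+\epsilon)$. This proves (b). ∎

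### A.4 Proof of Corollary 1

Take $S=\{i,j\}$, $F=F_i$ and $\rho=\rho_\sigma$, which exceeds $\rho^*$ by Theorem 1. RFC's value and gradient conditions imply first-order $\epsilon$-closeness.

Strong monotonicity of the pseudogradient $(-\nabla_{x_l}u_l)_{l=1}^N$, applied to profiles differing only in $x_i$, makes $u_i(\cdot,\mathbf x_{-i})$ $\mu$-strongly concave. Let $M_0=\max(1,2s_1)$. For any constant $z$, the Hessian of $M_0g_k-\sigma(g_k-z)$ is

$$(M_0-\sigma')\nabla^2g_k-\sigma''\nabla g_k\nabla g_k^\top\preceq s_1\big(\nabla^2g_k+\rho_\sigma\nabla g_k\nabla g_k^\top\big)\preceq0.$$

Hence $M_0(\sum_kw_kg_k-C)-u_i(\cdot,\mathbf x_{-i})$ is concave, and $F$ is $\nu$-regular with $\nu=\mu/M_0$.

Inequalities (11) and (12) did not use $\nu\le1$. With $\eta=0$ and $T\le LY$, they give $Y\le M(s_1+2s_2L)\epsilon/\nu$. Thus $\|x_i-x_j\|_2=O(\epsilon/\mu)$, and RFC's capability bound follows from $\|\theta_i-\theta_j\|_2\le L\|x_i-x_j\|_2+\epsilon$.

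The sharper capability bounds follow from parts (b) and (a) of Theorem 2, using $\min_kw_k\cdot\|v\|_2^2\le\|v\|_w^2$. All the cosine bounds follow from

$$\|\theta_i-\theta_j\|_2^2\ge2\|\theta_i\|_2\|\theta_j\|_2(1-H_{i,j}).\qquad∎$$

### A.5 Proof of Theorem 3

**The games.** Take $w=(\frac12,\frac12)$ and $c(s)=\chi s/2$ with $\chi>0$. Members have production $(\rho^{-1}\log(1+\|x\|_1),\,1)$. Outsiders have constant production $(b,1)$ with $b\ge0$, and so invest nothing. All these functions are smooth and $\rho$-curved.

Member $i$ effectively chooses its first capability $v_i\ge0$, and $H_{i,j}=1$ exactly when $v_i=v_j$. Up to an additive constant,

$$2u_i=\frac1{N-1}\sum_{j\in S\setminus\{i\}}\sigma(v_i-v_j)+V(v_i),\qquad V(v)=(1-\alpha)\sigma(v-b)-\chi e^{\rho v}.$$

Levels $v\ge\bar v=\rho^{-1}\log(1+2/\chi)$ are strictly worse than $0$.

Define the antisymmetric kernel $J(v,v')=\alpha\,\delta(v-v')+V(v)-V(v')$. Independent draws from a distribution $\pi_0$ form a Nash equilibrium exactly when $\int J(v,v')\,d\pi_0(v')\le0$ for all $v\ge0$. Let $\mathcal O_\chi$ be the set of such distributions. It is the set of optimal strategies in the symmetric zero-sum game $J$ on $[0,\bar v]$, so it is nonempty and convex.

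If the point mass at $v$ belongs to $\mathcal O_\chi$, the first-order condition is

$$\varphi(v):=e^{-\rho v}\big(\alpha\sigma'(0)+(1-\alpha)\sigma'(v-b)\big)\le\chi\rho,\quad\text{with equality if }v>0.\tag{13}$$

When equality holds,

$$J(v+t,v)=-\alpha D_0(t)-(1-\alpha)D_{v-b}(t).\tag{14}$$

**General $\sigma$.** Since $\rho<\rho^*$, there are $z,t_0$ with $\alpha D_0(t_0)+(1-\alpha)D_z(t_0)<0$. Choose $b$ so that $b+z$ and $b+z+t_0$ are positive.

Suppose that, for every $\chi$, the set $\mathcal O_\chi$ contains only point masses. By convexity it then contains exactly one, at a point $v(\chi)$. The map $\chi\mapsto v(\chi)$ is locally bounded and has a closed graph, so it is continuous.

By (13), $v(\chi)=0$ for $\chi>s_1/\rho$, and $v(\chi)\to\infty$ as $\chi\to0$. So $v(\chi)=b+z$ for some $\chi$. Then (14) shows that a shift by $t_0$ is profitable, a contradiction.

Hence some $\mathcal O_\chi$ contains a nondegenerate distribution. Independent draws from it give the required equilibrium.

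**Bradley–Terry evaluation.** Increasing $\rho$ only strengthens the curvature condition, so we may assume $\rho<1$ and $\alpha\rho^2<(1-\rho)^2\le2\alpha\rho^2$. With $q=\sigma(v-b)$,

$$e^{\rho v}\varphi'(v)=-\frac{\alpha\rho}4+(1-\alpha)q(1-q)(1-\rho-2q)\le-\frac{\alpha\rho}4+\frac{(1-\rho)^2}8<0.$$

Let $\sigma(z)=(1-\rho)/2$. By (7), we can choose $b$ so large that $v_0=b+z>0$ and $\alpha D_0(-v_0)+(1-\alpha)D_z(-v_0)<0$. Set $\chi=\varphi(v_0)/\rho$.

Because $\varphi$ is strictly decreasing, $v_0$ is the only solution of (13). By (14), deviating from $v_0$ to $0$ is profitable. So no equilibrium puts all members at one deterministic level. Independent variables that are almost surely equal are deterministic, so every Nash equilibrium has $\Pr[v_i\ne v_j]>0$ for some pair of members.

It remains to exclude a pure equilibrium with $d=v_i-v_j>0$. Put

$$U(v)=V(v)+\frac1{N-1}\sum_{l\in S\setminus\{i,j\}}\sigma(v-v_l).$$

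Neither $i$ nor $j$ gains by copying the other, so

$$U(v_i)+\frac{\delta(d)}{N-1}\ge U(v_j),\qquad U(v_j)-\frac{\delta(d)}{N-1}\ge U(v_i).$$

Both inequalities must be equalities. Hence $v_i>0$ is a best response for both developers. Their first-order conditions give $\sigma'(d)=-(N-1)U'(v_i)=\sigma'(0)$, which is impossible for $d>0$. ∎

### A.6 Proof of Theorem 4

Take parameters $0<\xi\le\frac12$ and $0<b\le\xi^2/4$. Let $s$ and $d$ denote the sum and the difference of the two coordinates of an investment. Define

$$f_1=\big(1+s+(b+\xi)d,\ \ 1+s+(b-\xi)d\big),\qquad f_2=\big(1+s+(-b+\xi)d,\ \ 1+s+(-b-\xi)d\big),$$

and let $F_i=\log f_i$ coordinatewise. Since $|d|\le s$ and $b+\xi<1$, both functions are nonnegative, smooth and $1$-curved.

**The equilibrium.** Put

$$d^*=\frac{2b}{\xi^2-b^2}\in\Big[\frac{2b}{\xi^2},\,0.51\Big],\qquad Z=2+bd^*,\qquad\zeta=\log\frac{Z+\xi d^*}{Z-\xi d^*}.$$

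Let developer 1 play $(s,d)=(1,d^*)$ and developer 2 play $(1,-d^*)$. Then $f_1=(Z+\xi d^*,Z-\xi d^*)$, and $f_2$ has these coordinates swapped. Thus $\theta_1-\theta_2=(\zeta,-\zeta)$.

Since $\sigma'$ is even, the gradient of developer 1's win rate at this profile is

$$\tfrac12\sigma'(\zeta)\,\nabla\log\big((1+s+bd)^2-\xi^2d^2\big).$$

Its $d$-component vanishes because $bZ=\xi^2d^*$. Its $s$-component is

$$\chi=\frac{\sigma'(\zeta)Z}{Z^2-(\xi d^*)^2}\in\Big[\frac1{10},\frac17\Big].$$

Choose $c(s)=\chi s$. Developer 1's first-order conditions then hold, and developer 2's hold by symmetry. Each payoff is concave in the developer's own action, so the profile is an equilibrium.

**The hypotheses.** We have $\mathcal X\subseteq\{s\le10\}$, so $L$ and $R$ are bounded by absolute constants. On this set, $F_1-F_2$ and its coordinate gradients have norm at most $a_1b$, for an absolute constant $a_1$.

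The sum $u_1+u_2$ is additively separable. Hence the symmetric part of the Jacobian of the pseudogradient is block diagonal, with blocks

$$-\nabla^2_{x_i}u_i=\sum_k\frac{f_{j,k}}{(f_{i,k}+f_{j,k})^3}\nabla f_{i,k}\nabla f_{i,k}^\top\qquad(j\ne i).$$

The scalar coefficients are bounded below by an absolute constant. The Jacobian of $f_i$ has bounded entries and determinant of absolute value $4\xi$. Each block is therefore at least $a_0\xi^2I$ for an absolute $a_0>0$, so the game is $a_0\xi^2$-strongly monotone. Strict concavity makes every Nash equilibrium pure, and strong monotonicity makes it unique.

**The parameters.** Set $b=\epsilon/a_1$ and $\xi^2=\max(1/a_0,4/a_1)\,(\mu+\epsilon)$. For small $\epsilon,\mu$, these are admissible and all the hypotheses hold. At equilibrium,

$$\|x_1-x_2\|_2=\sqrt2\,d^*\ge\frac{2b}{\xi^2},\qquad\zeta\ge\frac{2\xi d^*}Z\ge\frac b\xi,\qquad1-H_{1,2}=\frac{\zeta^2}{\|\theta_1\|_2^2}.$$

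Finally, $\|\theta_1-\theta_2\|_2=\sqrt2\,\zeta$, and $\|\theta_1\|_2=\|\theta_2\|_2$ lies between two positive absolute constants. The stated bounds follow. ∎

### A.7 Proof of Theorem 5

Fix a mixed Nash equilibrium, which exists by Glicksberg's theorem. Let $x_i^\circ$ lie in the support of developer $i$'s strategy, and write $\theta^\circ=F_i(x_i^\circ)$. By continuity, $x_i^\circ$ is a best response.

Apply Lemma 1 to $F_i$ with $P_k(v)=\frac1{N-1}\sum_{j\ne i}\mathbb E\,\sigma(v-\theta_{j,k})$. Switching from $x_i^\circ$ to an action $x$, with $t=F_i(x)-\theta^\circ$, loses at least

$$\frac1{N-1}\sum_kw_k\sum_{j\ne i}\mathbb E\,D_{\theta_k^\circ-\theta_{j,k}}(t_k).\tag{15}$$

Here $D$ uses curvature $1$ if $i$ is an outsider and curvature $\rho$ if $i$ is a member. We show that $x_i^\circ$ can be chosen so that (15) is positive whenever $t\ne0$.

For an outsider, $\lambda=0$ in (4). Hence $D_z(t_k)>0$ whenever $t_k\ne0$, and any choice of $x_i^\circ$ works.

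For a member, Theorem 2(c) and independence let us choose $x_i^\circ$ so that

$$\frac1{m-1}\sum_{j\in S\setminus\{i\}}\sum_kw_k\,\mathbb E\,\delta(\theta_k^\circ-\theta_{j,k})^2\le\frac{5m\epsilon}\gamma.$$

By Cauchy–Schwarz, for every $k$,

$$A_k:=\frac1{m-1}\sum_{j\in S\setminus\{i\}}\mathbb E\,|\delta(\theta_k^\circ-\theta_{j,k})|\le\sqrt{\frac{5m\epsilon}{\gamma w_{\min}}}<\frac\gamma6.$$

Use the third statement of (5) against members and the second against outsiders. Then (15) is at least $\sum_kw_kQ(t_k)(\gamma-6\alpha A_k)$, which is positive whenever $t\ne0$.

All best responses of a given developer therefore produce the same capability vector, so equilibrium capabilities are deterministic. Replacing each mixed strategy by $x_i^\circ$ changes no capability. Each $x_i^\circ$ thus remains a best response, and $(x_1^\circ,\dots,x_N^\circ)$ is a pure Nash equilibrium. ∎
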